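\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Cos}{\overline{\cos}}
\newcommand{\measp}{\mathcal{M}_+}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Bi-Lipschitz Linearization of the\\ Hellinger--Kantorovich Distance on the Line}
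\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the space of all finite non-negative measures on the real line, equipped with the Hellinger--Kantorovich distance, embeds into a Hilbert space with bounded distortion. The distortion is an absolute constant, independent of the length scale of the metric and of the masses, supports and regularity of the measures. The embedding is local and commutes with translations, and it is an unbalanced counterpart of the quantile transform. It follows that the sliced Hellinger--Kantorovich distance is Hilbertian up to the same constant in every dimension. The usual tangent space linearization has unbounded distortion even on the line, and for the unsliced distance in dimension two or more no embedding of bounded distortion exists.
\end{abstract}

\section{Introduction}
\subsection{Overview}
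Transport distances are non-linear, whereas many methods of data analysis require a Hilbert space. One therefore looks for a \emph{linearization}, that is, a map $\Phi$ from measures to a Hilbert space such that $\|\Phi(\mu)-\Phi(\nu)\|$ can stand in for the distance between $\mu$ and $\nu$. Its accuracy is measured by the \emph{distortion}, the product of the Lipschitz constants of $\Phi$ and $\Phi^{-1}$.

The Hellinger--Kantorovich distance $\HK$ \cite{KMV,CPSVa,LMS} combines transport with creation and destruction of mass. Cai, Cheng, Schmitzer and Thorpe \cite{CCST} linearized it by the logarithmic map at a reference measure and asked how accurate this approximation is. We address the underlying question: can $\HK$ on $\R^d$ be linearized with bounded distortion by any method? We show that this is possible exactly when $d=1$.

\subsection{Accuracy of linearized optimal transport}
The tangent space linearization of the Wasserstein distance $\W_2$ goes back to \cite{LOT}. For $d\geq2$ it is not Lipschitz \cite{Gigli}, but it is bi-H\"older on suitable sets of measures \cite{DM,LM}. For a uniform reference measure on a convex body and targets in a fixed compact set the optimal exponent is $1/3$ \cite{OneThird}, see also \cite{WW}. The loss of Lipschitz bounds cannot be avoided: no bi-Lipschitz embedding of $\W_2$ into Hilbert space exists for $d\geq 3$ \cite{ANN}, and the same statement for $d=2$, due to Austin and Naor, is announced there. For $\HK$, continuity and range of the logarithmic map are studied in \cite{SS}, and stability bounds for unbalanced transport under regularity assumptions are given in \cite{PII}.

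\subsection{Unbalanced transport on the line}
On the line, $\W_2$ is the $L^2$ distance between quantile functions. The cumulative distribution transform \cite{CDT} and sliced Wasserstein kernels \cite{SWK} rest on this fact. For unbalanced transport with Kullback--Leibler penalties there are fast iterative solvers on the line \cite{SVP} and sliced distances built on them \cite{Bonet}. To our knowledge no substitute for the quantile transform has been found for $\HK$, even up to a constant factor.

The difficulty is that a change of mass reparametrizes the argument of the quantile function. Roughly, $\HK$ is an $L^2$ distance up to reparametrizations, which are charged in the $H^1$ norm. A bi-Lipschitz linearization has to undo an unknown reparametrization at all locations and scales at once, while looking at only one of the two measures.

\subsection{Contribution and outline}
Let $\HK_\kappa$ denote the Hellinger--Kantorovich distance with length scale $\kappa$.

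\begin{theorem}\label{thm:main}
There are a separable Hilbert space $\mathcal H$ and an absolute constant $C$ such that for every $\kappa>0$ there is a map $\Phi_\kappa:\measp(\R)\to L^2(\R;\mathcal H)$ with
\[
C^{-1}\,\HK_\kappa(\mu,\nu)\leq\|\Phi_\kappa(\mu)-\Phi_\kappa(\nu)\|\leq C\,\HK_\kappa(\mu,\nu)
\qquad\text{for all }\mu,\nu\in\measp(\R).
\]
Moreover, $\|\Phi_\kappa(\mu)\|^2=\kappa^2\mu(\R)$ and $\Phi_\kappa(c\mu)=\sqrt c\,\Phi_\kappa(\mu)$ for $c\geq0$. The map commutes with translations, and $\Phi_\kappa(\mu)(z)$ depends only on the restriction of $\mu$ to $[z,z+\kappa]$.
\end{theorem}

The idea is to zoom into the quantile function along a random sequence of nested windows. Each window is described relative to \emph{landmarks}, which are level crossings of wavelet coefficients of the quantile function. Landmarks are carried along by a reparametrization, so this description barely reacts to one. The embedding consists of the wavelet coefficients seen in each window within an adaptively chosen band of scales, multiplied by the square root of the probability density of the description.

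Section~\ref{sec:HK} recalls $\HK$ and reduces the theorem to probability measures on an interval. The embedding is constructed in Section~\ref{sec:construction}. The upper bound is proved in Section~\ref{sec:upper} by differentiating along paths, and the lower bound in Section~\ref{sec:lower} by a martingale coupling. Section~\ref{sec:consequences} treats the sliced distance, the tangent space linearization and higher dimensions.

Several ingredients have precedents. Resolving a translation ambiguity one scale at a time is familiar from embeddings of flat tori \cite{HR,ART}. The critical scale of Section~\ref{sec:critical} is modelled on the auxiliary function used for Schr\"odinger operators \cite{Shen}. The second estimate in Lemma~\ref{lem:sums} is a form of Dorronsoro's theorem \cite{Dor}, and Lemma~\ref{lem:hellinger} is an instance of the approximate chain rule for the Hellinger distance, cf.~\cite{Jay}. We prove the versions that we use.

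\subsection{Preliminaries and notation}
\begin{itemize}
\item $\measp(\R^d)$ is the set of finite non-negative Borel measures, and $\He(\mu,\nu)^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$ is the squared Hellinger distance.
\item $\mathcal P$ is the set of finitely supported probability measures on $I=[\frac13,\frac23]$.
\item A \emph{frame} is an affine map $G(u)=Z+Lu$ with $L>0$. We identify it with the point $(Z,L)$ of the upper half-plane, call $L$ its scale, and write composition as a product.
\item For a function $\psi$ and a measure $\beta$ on $\R$ we put $\psi[\beta](u,s)=\int\psi(\frac{m-u}s)\diff\beta(m)$. For frames $G,\gamma$ one has $\psi[\beta](G\gamma)=\psi[G^{-1}_\sharp\beta](\gamma)$.
\item $\chi:\R\to[0,1]$ is smooth, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$.
\item $\rho(x)=\cos^2(\pi x/2)\one_{[-1,1]}(x)$ and $\rho_1(x)=2\rho(2x-3)$ are probability densities on $[-1,1]$ and $[1,2]$. They are log-concave and have Lipschitz square roots, hence finite Fisher information.
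\item We use three parameters. First $\eps,\eta\in(0,2^{-10}]$ are fixed, as small as required in Lemma~\ref{lem:record}. Then $K$ is taken sufficiently large. The constants in $\lesssim$ and $\approx$ do not depend on $K$, those in $\lesssim_K$ may. No constant depends on the measures.
\end{itemize}

\section{Hellinger--Kantorovich distance}\label{sec:HK}
\subsection{Kantorovich-type formulation}
Put $\Cos(x)=\cos(\min\{|x|,\pi/2\})$. By \cite[Section 7]{LMS}, see also \cite[Section 5]{CPSVb}, the metric $\HK=\HK_1$ is given by
\begin{equation}\label{eq:HK}
\HK(\mu_0,\mu_1)^2=\min\int\big(a_0^2+a_1^2-2a_0a_1\Cos(x_0-x_1)\big)\diff\Lambda.
\end{equation}
The minimum is over finite measures $\Lambda$ on an auxiliary space, maps $x_i$ into $\R^d$ and functions $a_i\geq0$ with $(x_i)_\sharp(a_i^2\Lambda)=\mu_i$. The integrand is comparable to
\begin{equation}\label{eq:cost}
(a_0-a_1)^2+a_0a_1\min\{|x_0-x_1|^2,1\}.
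\end{equation}
For general $\kappa$ one sets $\HK_\kappa(\mu,\nu)=\kappa\,\HK(\mu^\kappa,\nu^\kappa)$, where $\mu^\kappa$ is the image of $\mu$ under $x\mapsto x/\kappa$.

We use the following facts from \cite{LMS}. The distance $\HK$ metrizes weak convergence and is bounded by $\He$ and by $\W_2$. Its square is a supremum of functionals $\int f_0\diff\mu_0+\int f_1\diff\mu_1$ over a fixed family of pairs of bounded Borel functions. In addition, for probability measures $\mu,\nu$ and $c,c'\geq 0$, \cite[Theorem 3.3]{LaMi} gives
\begin{equation}\label{eq:scaling}
\HK(c\mu,c'\nu)^2=\sqrt{cc'}\,\HK(\mu,\nu)^2+(\sqrt c-\sqrt{c'})^2.
\end{equation}
Finally, let $\chi_0:\R\to[0,1]$ be a fixed Lipschitz function. Replacing $a_i$ by $\chi_0(x_i)a_i$ in \eqref{eq:cost} and using $\min\{a_0,a_1\}^2\leq a_0a_1$ yields
\begin{equation}\label{eq:cutoff}
\HK(\chi_0^2\mu,\chi_0^2\nu)\lesssim\HK(\mu,\nu).
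\end{equation}

\subsection{Reduction to probability measures on an interval}
Most of the paper is devoted to the following statement.

\begin{proposition}\label{prop:core}
There is a bi-Lipschitz map $\Psi$ from $(\mathcal P,\HK)$ into a separable Hilbert space.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By density $\Psi$ extends to all probability measures on $I$. It is bounded, so after rescaling $\|\Psi\|\leq\frac12$. Appending the coordinate $(1-\|\Psi\|^2)^{1/2}$, we may assume that $\Psi$ takes values in the unit sphere. Set $\Psi(c\mu)=\sqrt c\,\Psi(\mu)$. Then $\|\Psi(c\mu)-\Psi(c'\nu)\|^2$ obeys the analogue of \eqref{eq:scaling}, so $\Psi$ is bi-Lipschitz on all finite non-negative measures on $I$.

Take a Lipschitz function $\chi_1\geq0$ supported in $I$ with $\int\chi_1^2=1$. For $\mu\in\measp(\R)$ let $\mu_z=\chi_1^2\cdot(\id-z)_\sharp\mu$. We claim that
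\[
\HK(\mu,\nu)^2\leq\int_\R\HK(\mu_z,\nu_z)^2\diff z\lesssim\HK(\mu,\nu)^2.
\]
The first inequality follows from $\mu=\int\chi_1(\cdot-z)^2\mu\diff z$, translation invariance, and the representation of $\HK^2$ as a supremum of linear functionals. For the second, replace $a_i$ by $\chi_1(x_i-z)a_i$ in \eqref{eq:HK} and integrate over $z$. This multiplies $\Cos(x_0-x_1)$ by
\[
\int\chi_1(x_0-z)\chi_1(x_1-z)\diff z=1-O(\min\{|x_0-x_1|^2,1\}),
\]
and \eqref{eq:cost} gives the claim. Now $\Phi_1(\mu)(z)=\Psi(\mu_z)$ and $\Phi_\kappa(\mu)(z)=\sqrt\kappa\,\Phi_1(\mu^\kappa)(z/\kappa)$ have all the stated properties.
\end{proof}

\subsection{Quantile functions}
For $\mu\in\mathcal P$ let $X_\mu:\R\to[0,1]$ be its quantile function on $(0,1)$, extended by $0$ to the left and by $1$ to the right. The derivative $\alpha_\mu=X_\mu'$ is a finitely supported probability measure on $[0,1]$. Transport changes the weights of its atoms, and a change of mass moves them.

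\begin{lemma}[Elementary paths]\label{lem:paths}
Any $\mu,\nu\in\mathcal P$ are joined by a concatenation of two paths $(\mu_t)_{t\in[0,1]}$ in $\mathcal P$ of the following kind. The measure $\alpha_t=\alpha_{\mu_t}$ is a finite sum of atoms whose positions and weights are smooth in $t$. For $t\in(0,1)$ there are $g\in L^2(\R)$ and $\theta\in H^1(\R)$, supported in $[0,1]$, such that
\begin{equation}\label{eq:path}
\frac{\mathrm d}{\mathrm dt}\int F\diff\alpha_t=\int F'\theta\diff\alpha_t-\int F'g\diff m
\qquad\text{for all smooth }F,
\end{equation}
and $\mathcal E:=\|g\|_2^2+\|\theta'\|_2^2\lesssim\HK(\mu,\nu)^2$.
\end{lemma}

\begin{proof}
Take a minimizer in \eqref{eq:HK}, with $x_0=x_1$ wherever $a_0=0$, and let $\tilde\mu=(x_0)_\sharp(a_1^2\Lambda)\in\mathcal P$. Then $\He(\mu,\tilde\mu)^2\leq\int(a_0-a_1)^2\diff\Lambda$ and $\W_2(\tilde\mu,\nu)^2\leq\int a_1^2|x_0-x_1|^2\diff\Lambda$. By \eqref{eq:cost} both are $\lesssim\HK(\mu,\nu)^2$.

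From $\mu$ to $\tilde\mu$ keep the ordered support points fixed, and move the square roots of the masses $w_i$ along the shortest arc of the unit sphere. The atoms of $\alpha_t$ have constant weights and sit at the partial sums $w_1+\dots+w_i$. Let $g=0$, and let $\theta$ interpolate their velocities linearly. Then $\|\theta'\|_2^2=\sum_i\dot w_i^2/w_i\lesssim\He(\mu,\tilde\mu)^2$.

From $\tilde\mu$ to $\nu$ interpolate the quantile functions linearly. Here $\theta=0$ and $g=X_\nu-X_{\tilde\mu}$, so $\|g\|_2=\W_2(\tilde\mu,\nu)$.
\end{proof}

\section{Construction of the embedding}\label{sec:construction}
\subsection{The critical scale}\label{sec:critical}
Let $h(x)=1/(\pi\cosh x)$. Then $|h'|,|h''|\leq h$. Both the Fourier transform $\hat h(\zeta)=1/\cosh(\pi\zeta/2)$ and the convolution $(h*h)(x)=2x/(\pi^2\sinh x)$ are even and decrease on $(0,\infty)$. For a finitely supported measure $\beta\geq0$ of mass at most $1$ define
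\begin{equation}\label{eq:q}
q_\beta(s)^2=\frac{\|h[\beta](\cdot,s)\|_2^2}{s^2}
=\frac1{2\pi}\int|\hat\beta(\zeta)|^2\hat h(s\zeta)^2\diff\zeta
=\frac1s\iint(h*h)\Big(\frac{m-m'}s\Big)\diff\beta(m)\diff\beta(m').
\end{equation}
Thus $q_\beta$ is non-increasing, while $s\,q_\beta(s)^2$ is non-decreasing and at most $1$. If $G$ is a frame of scale $L$, then
\begin{equation}\label{eq:qscale}
0\leq\beta'\leq G^{-1}_\sharp\beta\quad\Longrightarrow\quad q_{\beta'}(s)^2\leq L\,q_\beta(Ls)^2.
\end{equation}

\begin{lemma}\label{lem:LP}
For a Schwartz function $\psi$, with constants depending only on $\psi$,
\[
\|\psi[\beta](\cdot,s)\|_2\lesssim s\,q_\beta(s),\qquad
\int_{s_0}^\infty\|\partial_u\psi[\beta](\cdot,s)\|_2^2\,\frac{\mathrm ds}s\lesssim q_\beta(s_0)^2.
\]
For $\psi=h$ the two sides of the second inequality are comparable.
\end{lemma}

\begin{proof}
The function $(1-|\zeta|)_+$ has a non-negative Fourier transform and $\beta\geq0$. Hence the integral $\int(1-s|\zeta-\zeta_0|)_+|\hat\beta(\zeta)|^2\diff\zeta$ is maximal at $\zeta_0=0$. Summing over intervals of length $1/s$ gives
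\[
\int\frac{|\hat\beta(\zeta)|^2}{1+s^2\zeta^2}\diff\zeta\lesssim\int_{|\zeta|\leq1/s}|\hat\beta(\zeta)|^2\diff\zeta.
\]
The multipliers $\hat h(s\zeta)^2$, $|\hat\psi(s\zeta)|^2$ and $\int_s^\infty|r\zeta\hat\psi(r\zeta)|^2\,\mathrm dr/r$ are all $\lesssim(1+s^2\zeta^2)^{-1}$. The first, and for $\psi=h$ also the last, is bounded below on $0<|\zeta|\leq1/s$. The lemma follows from Plancherel's theorem.
\end{proof}

\begin{definition}[Critical scale]
We set $\tau(\beta)=\sup_{s>0}s\,\big(q_\beta(s)/K-1\big)_+$.
\end{definition}

This is a stable substitute for the scale at which $q_\beta$ reaches $K$.

\begin{lemma}\label{lem:tau}
Let $\tau=\tau(\beta)$. Then $\tau\leq K^{-2}$, one has $\tau=0$ only for $\beta=0$, and
\begin{equation}\label{eq:qtau}
q_\beta(s)^2\leq4K^2\max\{1,\tau/s\}.
\end{equation}
If $\beta\neq0$, the supremum is attained and every maximizer $s_*$ satisfies $s_*\geq\tau$ and $q_\beta(s_*)>K$. In particular $q_\beta(\tau)>K$.
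\end{lemma}

\begin{proof}
The bound $s\,q_\beta(s)\leq\sqrt s$ gives $\tau\leq K^{-2}$ and shows that a positive supremum is attained. If $\beta\neq0$ it has an atom, so $q_\beta(s)\to\infty$ as $s\to0$ and $\tau>0$. By definition $q_\beta(s)\leq K(1+\tau/s)$, which gives \eqref{eq:qtau} for $s\geq\tau$. For $s<\tau$ use the monotonicity of $s\,q_\beta(s)^2$. At a maximizer $s_*q_\beta(s_*)=K(s_*+\tau)$. If $s_*<\tau$, then \eqref{eq:qtau} would give $(s_*+\tau)^2\leq4s_*\tau$, which is false.
\end{proof}

\subsection{Random frames}
Let $Z_0$ be uniform on $[-2,3]$. Independently, let $\gamma_k=(\xi_k,\lambda_k)$, $k\geq1$, be independent frames with density
\[
\Pi(\xi,\lambda)=\rho(\xi)\,\eps^{-1}\rho_1(\lambda/\eps)\qquad\text{on }[-1,1]\times[\eps,2\eps].
\]
Put $G_0=(Z_0,1)$ and $G_k=(Z_k,L_k)=G_{k-1}\gamma_k$. Every $\gamma_k$ maps $J:=[-8,8]$ into $[-2,2]$, and $Z_k$ converges to a point $Z_\infty\in G_k([-2,2])$.

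Let $\varphi$ be the density of $Z_\infty-Z_0=\sum_{k\geq1}L_{k-1}\xi_k$. It is supported in $[-2,2]$. It is smooth, because its Fourier transform $\E\prod_k\hat\rho(L_k\zeta)$ decays rapidly in view of $L_k\geq\eps^k$. The density of $Z_\infty$ is at most $\frac15$, with equality on $[0,1]$.

For $F\geq0$ on the half-plane we have
\begin{equation}\label{eq:green}
\E\sum_{j\geq1}F(\gamma_1\cdots\gamma_j)\lesssim\int_0^1\!\!\int_{-2}^2F(u,s)\,\frac{\mathrm du\diff s}s.
\end{equation}
To see this, condition on $\gamma_2,\gamma_3,\dots$. The logarithm of the scale of $\gamma_1\cdots\gamma_j$ has a bounded density on an interval of length $\log2$, and these intervals are disjoint for different $j$. Given also $\lambda_1$, the position has density at most $1$.

Now fix $\mu\in\mathcal P$ and write $\alpha=\alpha_\mu$. The part of $\alpha$ seen in a frame $G$ is $\beta_G=\chi\cdot G^{-1}_\sharp\alpha$. We abbreviate $\beta_k=\beta_{G_k}$, $q_k=q_{\beta_k}$ and $\tau_k=\tau(\beta_k)$. The windows are nested, in the sense that $\beta_{k+1}=\chi\cdot(\gamma_{k+1}^{-1})_\sharp\beta_k$. By \eqref{eq:qscale} and \eqref{eq:qtau},
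\begin{equation}\label{eq:nested}
q_i(s)^2\leq4K^2\max\{L_i/L_k,\ \tau_k/s\}\qquad\text{for }i\geq k.
\end{equation}
This holds for every sequence of steps in the support of $\Pi$.

\begin{lemma}\label{lem:decay}
One has $\tau_{k+1}\leq4\tau_k$ and $\E[\tau_{k+1}^2\mid G_k]\leq\tau_k^2/4$.
\end{lemma}

\begin{proof}
We may assume $\tau_k>0$. If $\tau_{k+1}>0$, then $K^2<q_{k+1}(\tau_{k+1})^2\leq4K^2\max\{2\eps,\tau_k/\tau_{k+1}\}$, which gives the first claim. By monotonicity $K^2\tau_{k+1}\leq4\tau_k\,q_{k+1}(4\tau_k)^2$, so
\[
\tau_{k+1}^2\leq16K^{-2}\tau_k^2\,q_{k+1}(4\tau_k)^2.
\]
A given point lies in $\gamma_{k+1}([-4,4])$ with probability at most $16\eps$, conditionally on $\lambda_{k+1}$. Averaging the double integral in \eqref{eq:q} over $\xi_{k+1}$ therefore improves \eqref{eq:nested} by this factor, and $\E[q_{k+1}(4\tau_k)^2\mid G_k]\leq16\eps K^2$. Finally $256\eps\leq\frac14$.
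\end{proof}

\subsection{Landmarks and records}
We encode the frames by a sequence of records $\omega_k$. Along with $\omega_k$ we define two functions of it: a scale $S_k$, and the position $v_k$ of the latest landmark in the frame $G_k$. We start with $\omega_0=Z_0$, $S_0=1$ and $v_0=0$.

\begin{definition}[Records]\label{def:record}
Suppose that $\omega_0,\dots,\omega_k$ have been produced. If $\tau_k=0$ there are no further records. Otherwise let $f=h[\beta_k]$ and make the following draws, independently of $\gamma_{k+1},\gamma_{k+2},\dots$.
\begin{enumerate}[(i)]
\item Draw $\sigma\in[\tau_k,2\tau_k]$ with density $\tau_k^{-1}\rho_1(\sigma/\tau_k)$, and put $r=\eta\sigma$.
\item Draw a \emph{landmark} $(u,s)\in J\times(\sigma,S_k)$ with law $N^{-1}w(u,s)^2\,\mathrm du\diff s/s$, where $N$ is the normalizing constant and
\[
w(u,s)=\chi(u/2)\,\Big(|\partial_uf(u,s)|-\frac{4r}{s^2}f(u,s)\Big)_+.
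\]
\item Draw $\tilde u$ with density $r^{-1}\rho((\tilde u-u)/r)$.
\end{enumerate}
Call the index $k$ \emph{near} if $|v_k|\leq9$ and \emph{far} otherwise. Put $\ell=1$ in the near case and $\ell=|u-v_k|\geq1$ in the far case. With $(\xi,\lambda)=\gamma_{k+1}$, the next record is
\[
\omega_{k+1}=(\sigma,s,\tilde u,y,\tilde\xi,\tilde\lambda)
=\Big(\sigma,\ s,\ \tilde u,\ f(u,s),\ \frac{\xi-u}\ell,\ \frac\lambda\ell\Big)\in\R^6.
\]
We set $S_{k+1}=2\sigma/\eps$ and $v_{k+1}=-\tilde\xi/\tilde\lambda=\gamma_{k+1}^{-1}(u)$, and write $\sigma_{k+1},u_{k+1},\tilde u_{k+1}$ for $\sigma,u,\tilde u$.
\end{definition}

The exact position $u$ of the landmark is not recorded. It has to be recovered from the measure, by solving $f(u,s)=y$ near $\tilde u$. The new frame is then positioned relative to $u$. In the far case its scale is measured in units of the distance between the last two landmarks.

Let $\F_k$ be generated by $Z_0$, $\gamma_1,\dots,\gamma_k$ and the draws with index at most $k$. The frames $G_k$ continue after the records end. All quantities attached to a record that does not exist are set to zero. For large $K$, Lemmas~\ref{lem:tau} and~\ref{lem:decay} give $\sigma_{k+1}<S_k\leq1$. By \eqref{eq:nested} for $k\geq1$, and by $q_0(1)\leq1$,
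\begin{equation}\label{eq:top}
q_k(S_k)^2\leq8\eps K^2.
\end{equation}
Since $\xi_{k+1}$ is independent of $u_{k+1}$, we also have
\begin{equation}\label{eq:near}
\Prob(\omega_{k+1}\text{ exists and }k+1\text{ is near}\mid\F_k)\leq36\eps\leq\tfrac14.
\end{equation}

\begin{lemma}\label{lem:record}
If $\eps,\eta$ are small enough and $K$ is large, then $N\gtrsim K^2$. The sequence $(\omega_0,\dots,\omega_k)$ has a sub-probability density $p_k=\frac15\one_{[-2,3]}(\omega_0)P_1\cdots P_k$ on $\R^{1+6k}$, where
\begin{equation}\label{eq:density}
P_{k+1}=\frac{\rho_1(\sigma/\tau_k)}{\tau_k}\cdot\frac{w(u,s)^2}{Ns\,|\partial_uf(u,s)|}\cdot\frac{\rho((\tilde u-u)/r)}r\cdot\ell^2\,\Pi(u+\ell\tilde\xi,\ell\tilde\lambda).
\end{equation}
Here $u$ is the unique point with $|u-\tilde u|<r$, $w(u,s)>0$ and $f(u,s)=y$. We set $P_{k+1}=0$ if there is no such point, or if $\sigma\notin(\tau_k,2\tau_k)$ or $s\notin(\sigma,S_k)$. In particular, where $p_k>0$ the records and $\mu$ determine $u_1,\dots,u_k$ and $G_0,\dots,G_k$.
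\end{lemma}

\begin{proof}
We have $q_k(\sigma)^2\geq q_k(\tau_k)^2/2\geq K^2/2$. By Lemma~\ref{lem:LP} and \eqref{eq:top}, with constants $c_1,C_1>0$ depending only on $h$,
\[
\int_\sigma^{S_k}\|\partial_uf(\cdot,s)\|_2^2\,\frac{\mathrm ds}s\geq(c_1-C_1\eps)K^2.
\]
The region $|u|\geq6$ contributes $O(1)$ to this integral, because $h$ decays exponentially. By \eqref{eq:qtau},
\[
\int_\sigma^\infty\|4rs^{-2}f(\cdot,s)\|_2^2\,\frac{\mathrm ds}s\leq32\eta^2K^2.
\]
The triangle inequality gives $N\gtrsim K^2$ once $\eps,\eta$ are small and $K$ is large.

Suppose that $w(u,s)>0$. On $[u-2r,u+2r]$ the bounds $|h'|,|h''|\leq h$ give $|\partial_u^2f|\leq2f(u,s)/s^2$. So $\partial_uf$ differs there from $\partial_uf(u,s)$ by at most $4rf(u,s)/s^2<|\partial_uf(u,s)|$, and $f(\cdot,s)$ is strictly monotone on this interval. This proves uniqueness of $u$. Formula \eqref{eq:density} follows from the changes of variables $u\mapsto y$ and $(\xi,\lambda)\mapsto(\tilde\xi,\tilde\lambda)$.
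\end{proof}

\subsection{The embedding}
Write $X=X_\mu$ and $\bar X(G)=\int X(G(u))\varphi(u)\diff u$. Let $b(u)=(\varphi(u),u\varphi(u))$. The definition of $\varphi$ and a differentiation give
\begin{equation}\label{eq:harmonic}
\bar X(G)=\int\bar X(G\gamma)\,\Pi(\gamma)\diff\gamma,\qquad
\lambda\,\nabla_\gamma\bar X(G\gamma)=b[\alpha](G\gamma)\quad\text{for }\gamma=(\xi,\lambda).
\end{equation}

\begin{definition}[Embedding]
On $\{p_k>0\}$ define $B_k\in L^2(\mathrm du\diff s/s;\R^2)$ by
\[
B_k(u,s)=\one_{\{s\leq S_k\}}\,\min\{1,(2-2\tau_k/s)_+\}\;b[\beta_k](u,s).
\]
Set $O_0=(0,\bar X(G_0),\tau_0,B_0)$ and $O_k=(\sigma_k,\,u_k-\tilde u_k,\,\tau_k,\,B_k)$ for $k\geq1$. Then
\[
\Psi(\mu)=\big(\sqrt{p_k}\,O_k\big)_{k\geq0}\in\bigoplus_{k\geq0}L^2\big(\R^{1+6k};\ \R^3\oplus L^2(\mathrm du\diff s/s;\R^2)\big).
\]
\end{definition}

By Lemma~\ref{lem:LP} and \eqref{eq:qtau} we have $\|B_k\|\lesssim KS_k$. Together with Lemma~\ref{lem:decay} this gives
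\begin{equation}\label{eq:amplitude}
|O_k|\lesssim_K\sigma_k,\qquad\E[\sigma_k^2\mid\F_j]\lesssim4^{j-k}\sigma_j^2\qquad\text{for }1\leq j\leq k.
\end{equation}
In particular $\|\Psi(\mu)\|^2=\sum_k\E|O_k|^2$ is finite. Proposition~\ref{prop:core} follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} below.

\section{Upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
For $\mu,\nu\in\mathcal P$ one has $\|\Psi(\mu)-\Psi(\nu)\|\lesssim_K\HK(\mu,\nu)$.
\end{proposition}

The proof needs four lemmas. We work along a path from Lemma~\ref{lem:paths}. A dot denotes the derivative in $t$ \emph{with the records held fixed}, so that landmarks and frames move. Expectations refer to the records generated by $\mu_t$.

\subsection{Differentiation along paths}
\begin{lemma}\label{lem:diff}
With the convention that $\dot\tau_k$ and $\dot B_k$ vanish where $\tau_k=0$,
\[
\|\Psi(\mu_1)-\Psi(\mu_0)\|\leq\int_0^1\Big(\sum_k\E\Big|\dot O_k+\frac12O_k\sum_{j=1}^k\frac{\dot P_j}{P_j}\Big|^2\Big)^{1/2}\diff t.
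\]
\end{lemma}

\begin{proof}
Fix the records. We show by induction that $p_k$ is continuous on $[0,1]$, and that on $\{t:p_k>0\}$ the frames $G_0,\dots,G_k$ are smooth and $\sqrt{p_k}$ is locally Lipschitz.

Assume this for $k$. On $\{p_k>0\}$ the function $\tau_k$ is continuous. It is locally Lipschitz where it is positive, being locally a supremum of smooth functions over a compact range of scales. The implicit function theorem for $f(u,s)=y$ and \eqref{eq:density} show that $\{p_{k+1}>0\}$ is relatively open and give the regularity there.

Since $w^2/|\partial_uf|\leq w\leq1/s$, each factor in \eqref{eq:density} is bounded in terms of the records alone. So if $t_n\to t$ and $p_{k+1}(t_n)$ stays away from zero, then $p_k$, $w$ and all these factors stay away from zero. Any limit point of the corresponding landmarks then shows that $p_{k+1}(t)>0$. Hence $p_{k+1}$ is continuous.

On $\{p_k>0\}$ the pair $(\tau_k,B_k)$ is continuous, is locally Lipschitz where $\tau_k>0$, and vanishes elsewhere. Continuity at $\beta_k=0$ follows from $\|B_k\|\lesssim\beta_k(\R)$. Thus each of the four components of $\sqrt{p_k}\,O_k$ is continuous on $[0,1]$, locally Lipschitz on a relatively open set, and zero outside that set. Its increment is at most the integral of the norm of its derivative over that set. Minkowski's inequality concludes the proof.
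\end{proof}

\subsection{Variation inside one frame}
Fix $t\in(0,1)$, with $g,\theta,\mathcal E$ as in Lemma~\ref{lem:paths}. The frame $G_k$ moves with the affine velocity field $\Theta_k=\dot G_k\circ G_k^{-1}$. The velocity of the atoms relative to this frame is
\[
\vartheta_k=L_k^{-1}(\theta-\Theta_k)\circ G_k\quad\text{on }J,
\]
which we extend continuously by constants outside $J$. Write $\|\cdot\|_*$ for the norm of $H^{9/10}(J)$, which dominates the $C^{1/3}(J)$ norm. Define
\[
V_k=\|\vartheta_k\|_*,\qquad
\Omega_k=\min_{Q\text{ affine}}\|L_k^{-1}(\theta-Q)\circ G_k\|_*,
\]
and let $Q_k$ be the minimizer. So $V_k$ measures how well the frame follows $\theta$, and $\Omega_k$ is the best that any affine motion could do.

The \emph{band} of the $k$-th frame is $\mathcal B_k=[\tau_k/2,S_k]$ if $\tau_k>0$, and is empty otherwise. Let $\|\cdot\|_{\mathcal B_k}$ be the norm of $L^2(\R\times\mathcal B_k;\mathrm du\diff s/s)$. For $\psi\in\mathcal K:=\{h,h',\varphi,u\varphi\}$ put
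\[
g_\psi(m,s)=\int s^{-1}\psi'\Big(\frac{m'-m}s\Big)g(m')\diff m'.
\]
By Plancherel's theorem $\iint|g_\psi|^2\,\mathrm dm\diff s/s\lesssim\|g\|_2^2$. Finally set
\[
M_k=\int|g(G_k(u))|\,e^{-|u|/4}\diff u,\qquad
e_k^2=S_kM_k^2+\sum_{\psi\in\mathcal K}\big\|\chi(u)\,g_\psi(G_k(u),L_ks)\big\|_{\mathcal B_k}^2.
\]

\begin{lemma}\label{lem:variation}
Let $\tau_k>0$, $\psi\in\mathcal K$ and $F=\psi[\beta_k]$. Then $\dot F=-\vartheta_k\,\partial_uF+R$, where
\[
\|R\|_{\mathcal B_k}\lesssim e_k+K^{1/3}V_k.
\]
Moreover $\|\dot F\|_{\mathcal B_k}+|\dot\tau_k|+\|\dot B_k\|\lesssim_Ke_k+V_k$.
\end{lemma}

\begin{proof}
Write $\tilde\alpha=(G_k^{-1})_\sharp\alpha$, and evaluate $\psi$ and $\psi'$ at $(m-u)/s$. By \eqref{eq:path},
\[
\dot F(u,s)=\int\big(s^{-1}\psi'\chi(m)+\psi\,\chi'(m)\big)\big(\vartheta_k(m)\diff\tilde\alpha(m)-g(G_k(m))\diff m\big).
\]
Therefore
\begin{align*}
R={}&\int s^{-1}\psi'\,\big(\vartheta_k(m)-\vartheta_k(u)\big)\diff\beta_k(m)+\int\psi\,\chi'\vartheta_k\diff\tilde\alpha-\chi(u)\,g_\psi(G_k(u),L_ks)\\
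&-\int\Big(s^{-1}\psi'\,\big(\chi(m)-\chi(u)\big)+\psi\,\chi'(m)\Big)g(G_k(m))\diff m.
\end{align*}
We estimate these terms in $L^2(\mathrm du)$ for $s\leq1$. As $|x|^{1/3}|\psi'(x)|\lesssim h(x/2)$, the first is $\lesssim V_ks^{1/3}q_k(s)$. The second is $\lesssim V_k\sqrt s$. The third is part of $e_k$. In the fourth, the bracket has norm $\lesssim\sqrt s\,e^{-|m|/4}$ for each $m$. For $m\in J$ this holds because $\chi$ is Lipschitz, and for $m\notin J$ because only $|u|\leq4$ contributes. So the fourth term is $\lesssim\sqrt s\,M_k$. On $\mathcal B_k$ we have $q_k(s)^2\leq\min\{8K^2,1/s\}$, and
\[
\int_0^1s^{2/3}\min\{K^2,1/s\}\,\frac{\mathrm ds}s\lesssim K^{2/3}.
\]
This proves the bound on $R$. The bound on $\dot F$ follows, since $\|\partial_uF\|_{\mathcal B_k}\lesssim K$ by Lemma~\ref{lem:LP}.

Let $f=h[\beta_k]$. Then $|\dot\tau_k|\leq K^{-1}\sup_{s_*}\|\dot f(\cdot,s_*)\|_2$, where $s_*$ runs over the maximizers in Lemma~\ref{lem:tau}. These lie in $[\tau_k,S_k]$ by \eqref{eq:top}. By Plancherel's theorem $\|\dot f(\cdot,s)\|_2/s$ is non-increasing in $s$. Averaging over $s\in[s_*/2,s_*]$ gives $|\dot\tau_k|\lesssim\|\dot f\|_{\mathcal B_k}$. Finally, the cutoff in $B_k$ varies only for $s\in[\tau_k,2\tau_k]$, and its derivative contributes $O(K|\dot\tau_k|)$ to $\|\dot B_k\|$.
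\end{proof}

\begin{lemma}\label{lem:sums}
One has $\sum_k\E e_k^2\lesssim\|g\|_2^2$ and $\sum_k\E\,\Omega_k^2\lesssim\|\theta'\|_2^2$.
\end{lemma}

\begin{proof}
\emph{The terms $S_kM_k^2$.} Each $M_k$ is bounded by a multiple of the Hardy--Littlewood maximal function of $g$ at $Z_\infty$, and $Z_\infty$ has a bounded density. Hence $\E\sup_kM_k^2\lesssim\|g\|_2^2$. Put $M_k^*=\max_{j\leq k}M_j^2$ and $M^*_{-1}=0$. Lemma~\ref{lem:decay} gives $\E[\sum_{k\geq j}S_k\mid\F_j]\lesssim1$, so
\[
\E\sum_kS_kM_k^2\leq\E\sum_j(M_j^*-M_{j-1}^*)\sum_{k\geq j}S_k\lesssim\|g\|_2^2.
\]

\emph{The terms with $g_\psi$.} After the substitution $(m,\bar s)=(G_k(u),L_ks)$ it suffices to prove, for every $(m,\bar s)$, that
\begin{equation}\label{eq:overlap}
\sum_k\E\Big[L_k^{-1}\chi(G_k^{-1}m)^2\,\one\{\bar s/L_k\in\mathcal B_k\}\Big]\lesssim1.
\end{equation}
The term $k=0$ is at most $1$. Call a frame \emph{relevant} if it equals $G_k$ for some $k\geq1$ and some records with $p_k>0$, $\chi(G_k^{-1}m)>0$ and $\bar s/L_k\in\mathcal B_k$. Let $G,G'$ be relevant, with scales $L,L'$. Let $G''$ be the predecessor of $G'$, with scale $L''\approx L'$.

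The definitions of $\mathcal B_k$ and $S_k$ give $q_{\beta_G}(\bar s/L)^2\leq8K^2$ and $\bar s/L''\leq8\tau(\beta_{G''})$. The latter implies $q_{\beta_{G''}}(\bar s/L'')^2\geq K^2/8$. If $c$ is the minimum of $\chi\circ G^{-1}$ on $G''([-4,4])$, then \eqref{eq:qscale} yields
\[
c^2K^2/8\leq8K^2L''/L.
\]
Since $m\in G''([-4,4])$ and $\chi$ is bounded and Lipschitz, we conclude that $\chi(G^{-1}m)^2\lesssim L'/L$. Thus $\chi(G^{-1}m)^2\lesssim L_*/L$, where $L_*\geq\bar s$ is the infimum of the scales of the relevant frames.

Given all steps $\gamma_j$, the event $\chi(G_k^{-1}m)>0$ has probability $O(L_k)$, because $Z_0$ is uniform. So the terms with $k\geq1$ in \eqref{eq:overlap} add up to at most a multiple of $\E\sum_k(L_*/L_k)\one\{L_k\geq L_*\}\leq2$.

\emph{The terms $\Omega_k$.} The $\|\cdot\|_*$-distance to the affine functions is a Hilbertian seminorm. Its value on $u\mapsto e^{i\zeta u}$ is $\lesssim\min\{\zeta^2,|\zeta|^{9/10}\}$. Integrating over $Z_0$ with Plancherel's theorem, we obtain
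\[
\sum_k\E\,\Omega_k^2\lesssim\E\int|\hat\theta(\zeta)|^2\,\zeta^2\sum_k\min\{|L_k\zeta|^2,|L_k\zeta|^{-1/5}\}\diff\zeta\lesssim\|\theta'\|_2^2.\qedhere
\]
\end{proof}

\subsection{The frames follow the reparametrization}
The next lemma is the reason for Definition~\ref{def:record}. One landmark corrects the position of a frame and two distant landmarks correct its scale. Both corrections are needed, since an uncorrected dilation would be paid for again in every later frame.

\begin{lemma}\label{lem:follow}
If $K$ is large enough, then $\sum_k\E V_k^2\lesssim\mathcal E$.
\end{lemma}

\begin{proof}
Differentiate $f(u_{k+1},s)=y$ and apply Lemma~\ref{lem:variation} with $\psi=h$. This gives $\dot u_{k+1}=\vartheta_k(u_{k+1})-n_{k+1}$, where $n_{k+1}$ is the value of $R/\partial_uf$ at the landmark. As $w\leq|\partial_uf|$ and $N\gtrsim K^2$,
\begin{equation}\label{eq:n}
\E[n_{k+1}^2\mid\F_k]\lesssim K^{-2}\|R\|_{\mathcal B_k}^2\lesssim e_k^2+K^{-4/3}V_k^2.
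\end{equation}
For $k\geq1$ let $A_k=G_{k-1}(u_k)=G_k(v_k)$ be the absolute position of the $k$-th landmark. Since $v_k$ is a function of the record, the two expressions for $A_k$ give
\begin{equation}\label{eq:anchor}
\Theta_k(A_k)=\dot A_k=\theta(A_k)-L_{k-1}n_k.
\end{equation}

Put $d_k=|\Theta_k'-Q_k'|$, the error in the rate of dilation. Put $z_0=\sqrt{\mathcal E}$, and for $k\geq1$
\[
z_k=\Omega_{k-2}+\Omega_{k-1}+\Omega_k+|n_{k-1}|+|n_k|,
\]
where $\Omega_{-1}=n_0=0$. Since $\Theta_0=0$ we have $V_0+d_0\lesssim z_0$. For $k\geq 1$, both $Q_k$ and $Q_{k-1}$ approximate $\theta$ on $G_k(J)\subset G_{k-1}(J)$. Hence $|Q_k'-Q_{k-1}'|\lesssim\Omega_{k-1}+\Omega_k$ and $|(Q_k-\theta)(A_k)|\lesssim L_k(\Omega_{k-1}+\Omega_k)$. With \eqref{eq:anchor} and $|v_k|\leq9/\eps$ this yields
\begin{equation}\label{eq:V}
V_k\lesssim d_k+z_k.
\end{equation}

Note that $\Theta_k'=\dot L_k/L_k$. If $k$ is near, then $L_{k+1}=\tilde\lambda L_k$. So $\Theta_{k+1}'=\Theta_k'$ and $d_{k+1}\leq d_k+O(z_{k+1})$. If $k$ is far, then $k\geq1$ and $L_{k+1}=\tilde\lambda\,|A_{k+1}-A_k|$, so
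\[
\Theta_{k+1}'=\frac{\dot A_{k+1}-\dot A_k}{A_{k+1}-A_k}.
\]
Both landmarks lie in $G_{k-1}(J)$, at distance at least $L_k$ from each other. By \eqref{eq:anchor} we get $|\Theta_{k+1}'-Q_{k-1}'|\lesssim z_{k+1}$, and hence $d_{k+1}\lesssim z_{k+1}$. Combining the two cases,
\[
d_k\lesssim\sum_{j\leq k}z_j\,\one\{\text{every $i$ with $j<i<k$ is near}\}.
\]
The variable $z_j$ is $\F_j$-measurable, so \eqref{eq:near} gives $(\E d_k^2)^{1/2}\lesssim\sum_{j\leq k}2^{j-k}(\E z_j^2)^{1/2}$.

Together with \eqref{eq:n} and \eqref{eq:V} this shows by induction that each $\E V_k^2$ is finite. By Young's convolution inequality and Lemma~\ref{lem:sums}, for every $n$,
\[
\sum_{k\leq n}\E V_k^2\lesssim\sum_{k\leq n}\E z_k^2\lesssim\mathcal E+K^{-4/3}\sum_{k\leq n}\E V_k^2.
\]
The implicit constant does not depend on $K$, so for large $K$ the last term can be absorbed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
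We first claim that
\begin{equation}\label{eq:score}
\E\big[\dot u_{k+1}^2+\sigma_{k+1}^2(\dot P_{k+1}/P_{k+1})^2\bigm|\F_k\big]\lesssim_K(e_k+V_k)^2.
\end{equation}
We use the notation of Definition~\ref{def:record} and put $U=|\dot f|+|s\,\partial_u\dot f|$. Since $s\,\partial_uf=-h'[\beta_k]$, Lemma~\ref{lem:variation} gives $\|U\|_{\mathcal B_k}\lesssim_Ke_k+V_k$. From $|\dot u\,\partial_uf|=|\dot f|$ and $w\leq|\partial_uf|$ we get $\E[\dot u^2\mid\F_k]\lesssim\|U\|_{\mathcal B_k}^2$. Next we bound the contribution of each factor of \eqref{eq:density} to \eqref{eq:score}.
\begin{itemize}
\item The first factor contributes $O(\dot\tau_k^2)$, because $\rho_1$ has finite Fisher information and $\sigma\leq2\tau_k$.
\item At fixed $(u,s)$ one has $|\dot w|\leq U/\sigma$. By Cauchy--Schwarz, $\sigma|\dot N|/N\leq2N^{-1/2}\|U\|_{\mathcal B_k}$.
\item Where $w>0$ one has $|\partial_u^2f|\leq f/s^2\leq|\partial_uf|/(4r)$. So the local Lipschitz constants in $u$ of $w$ and $\partial_uf$ are $\lesssim|\partial_uf|/\sigma$. Their total time derivatives along the moving landmark are therefore $\lesssim U/\sigma$, and the logarithmic derivative of $w^2/|\partial_uf|$ is $\lesssim U/(\sigma w)$. Integrating against the law of the landmark gives a contribution $O(\|U\|_{\mathcal B_k}^2)$.
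\item The velocity $\dot u$ does not depend on $\tilde u$ or $\gamma_{k+1}$, and $|\dot\ell|\leq|\dot u|$. As $\rho$ and $\Pi$ have finite Fisher information and $r=\eta\sigma$, the last two factors contribute $O(\E[\dot u^2\mid\F_k])$.
\end{itemize}
This proves \eqref{eq:score}.

By \eqref{eq:path}, the time derivative of $\bar X(G_0)$ is $\lesssim\|g\|_2+\|\theta\|_\infty\lesssim\sqrt{\mathcal E}$. So \eqref{eq:score} and Lemmas~\ref{lem:variation}--\ref{lem:follow} give $\sum_k\E|\dot O_k|^2\lesssim_K\mathcal E$. By \eqref{eq:amplitude},
\[
\Big(\E\Big|O_k\sum_{j=1}^k\frac{\dot P_j}{P_j}\Big|^2\Big)^{1/2}\lesssim_K\sum_{j=1}^k2^{j-k}\Big(\E\,\sigma_j^2\frac{\dot P_j^2}{P_j^2}\Big)^{1/2}.
\]
By Young's inequality and \eqref{eq:score}, the squares of these terms also sum to $\lesssim_K\mathcal E$. Lemmas~\ref{lem:diff} and~\ref{lem:paths} complete the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}

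\begin{proposition}\label{prop:lower}
For $\mu,\nu\in\mathcal P$ one has $\HK(\mu,\nu)\lesssim_K\mathcal D$, where $\mathcal D:=\|\Psi(\mu)-\Psi(\nu)\|$.
\end{proposition}

We generate records from $\mu$ and decode them with $\nu$ for as long as possible. This produces a second sequence of frames, with a limit point $Z'_\infty$. We show that the laws of $Z_\infty$ and $Z_\infty'$ are close in the Hellinger distance, and that $X_\mu(Z_\infty)$ and $X_\nu(Z'_\infty)$ are close in $L^2$.

\subsection{Coupling the frames}
Probabilities now refer to the construction for $\mu$. A superscript $\nu$ marks quantities computed from the same records with $\nu$ in place of $\mu$. Write $X=X_\mu$ and $Y=X_\nu$.

Fix $n\geq1$. Let $T$ be the largest $k\leq n$ for which $\omega_k$ exists and $p_k^\nu>0$. Then $\{T\geq k\}\in\F_k$. For $k\leq T$ let $\hat\tau_k=\max\{\tau_k,\tau_k^\nu\}$. For $1\leq k\leq T$ let
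\[
\delta_k=|u_k-u_k^\nu|,\qquad c_k=\gamma_k^{-1}\gamma_k^\nu.
\]
For all other $k$ let $\delta_k=0$ and $c_k=\id$. Recall that $\gamma_k=(u_k+\ell\tilde\xi,\ell\tilde\lambda)$, and note that $|\ell-\ell^\nu|\leq\delta_k$. Hence
\begin{equation}\label{eq:c}
|c_k-\id|\lesssim\delta_k\leq2\eta\sigma_k\leq K^{-2},
\end{equation}
where frames are compared as points of the half-plane. Define frames $H_0=G_0$ and
\[
H_k^-=H_{k-1}\gamma_k,\qquad H_k=H_k^-c_k,
\]
and let $Z_\infty'=\lim_kH_k(0)$. For $k\leq T$ we have $H_k=G_k^\nu$.

\begin{lemma}\label{lem:errors}
One has
\[
\sum_k\E\big[|O_k-O_k^\nu|^2\,\one\{k\leq T\}\big]\lesssim_K\mathcal D^2,\qquad
\sum_k\E\delta_k^2\lesssim_K\mathcal D^2,\qquad
\E\hat\tau_T^2\lesssim_K\mathcal D^2+4^{-n}.
\]
\end{lemma}

\begin{proof}
The component $\sigma_k$ of $O_k$ is part of the record, so
\begin{equation}\label{eq:first}
\sum_{k\geq1}\int\sigma_k^2\Big(\sqrt{p_k}-\sqrt{p_k^\nu}\Big)^2\leq\mathcal D^2.
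\end{equation}
Where both densities are positive,
\[
\sqrt{p_k}\,|O_k-O_k^\nu|\leq\big|\sqrt{p_k}\,O_k-\sqrt{p_k^\nu}\,O_k^\nu\big|+\big|\sqrt{p_k}-\sqrt{p_k^\nu}\big|\,|O_k^\nu|.
\]
Now \eqref{eq:amplitude}, \eqref{eq:first} and $p_0=p_0^\nu$ give the first estimate, which contains the second.

If $T<n$, then either $\tau_T=0$, or $\omega_{T+1}$ exists with $p_{T+1}^\nu=0$ and $\sigma_{T+1}\geq\tau_T$. So $\E[\tau_T^2\one\{T<n\}]\leq\mathcal D^2$ by \eqref{eq:first}. Moreover $\E\tau_n^2\leq4^{-n}$ by Lemma~\ref{lem:decay}, and $\hat\tau_T\leq\tau_T+|O_T-O_T^\nu|$.
\end{proof}

\subsection{The Hellinger part}
\begin{lemma}\label{lem:hellinger}
Let $\mathsf P$ and $\mathsf P'$ be the laws of $Z_\infty$ and $Z_\infty'$. Then $\He(\mathsf P,\mathsf P')^2\lesssim\sum_k\E\delta_k^2$.
\end{lemma}

\begin{proof}
For a frame $c$ of scale $L$, the function $\Pi_c(\gamma)=L^2\,\Pi(c\gamma)$ is a probability density. Put
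\[
\varrho_k=\big(\Pi_{c_k}(\gamma_{k+1})/\Pi(\gamma_{k+1})\big)^{1/2},\qquad\Gamma=\varrho_0\cdots\varrho_n.
\]
For $F\geq0$ we have $\E[\varrho_k^2F(c_k\gamma_{k+1})\mid\F_k]\leq\int F\,\Pi$. The walk $G_0,H_1^-,H_2^-,\dots$ has steps $c_k\gamma_{k+1}$ and converges to $Z'_\infty$. Successive conditioning therefore shows that $(Z_\infty')_\sharp(\Gamma^2\Prob)\leq\mathsf P$. The Hellinger affinity does not decrease under push-forward, so $\int\sqrt{\mathrm d\mathsf P\diff\mathsf P'}\geq\E\Gamma$. It remains to bound $1-\E\Gamma$.

Since $\sqrt\Pi$ is Lipschitz with compact support, \eqref{eq:c} gives
\[
\tfrac12\E[(\varrho_k-1)^2\mid\F_k]\leq1-\E[\varrho_k\mid\F_k]=\tfrac12\big\|\sqrt\Pi-\sqrt{\Pi_{c_k}}\big\|_2^2\lesssim\delta_k^2.
\]
Choose a smooth function $\Upsilon$ on $[0,\infty)$ with $\Upsilon(x)\leq x$ and $\Upsilon(1)=1$ that is constant for $x\geq3$. Uniformly in $x,\varrho\geq0$,
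\[
\Upsilon(x\varrho)=\Upsilon(x)+x\Upsilon'(x)(\varrho-1)+O\big((\varrho-1)^2\big).
\]
For $\varrho\geq\frac12$ this is Taylor's formula, as only $x\leq6$ matters. For $\varrho<\frac12$ it follows from boundedness of $\Upsilon$ and $x\Upsilon'(x)$. Applying it to the partial products of $\Gamma$ yields $\E\Gamma\geq\E\Upsilon(\Gamma)\geq1-O(\sum_k\E\delta_k^2)$.
\end{proof}

\subsection{The transport part}
\begin{lemma}\label{lem:increments}
One has $\sum_{j\geq1}\E\big|b[\alpha_\mu](G_j)-b[\alpha_\nu](H_j^-)\big|^2\lesssim_K\mathcal D^2+4^{-n}$.
\end{lemma}

\begin{proof}
For $i<j$ write $\gamma_{i,j}=\gamma_{i+1}\cdots\gamma_j$. This frame has scale $L_j/L_i$ and maps $[-2,2]$, which contains the support of $b$, into itself. For given $j$, let $k$ be the smallest index with $k\leq\min\{T,j-1\}$ and $L_j/L_k\geq2\hat\tau_k$, if there is one.

\emph{Terms for which $k$ exists.} If $k\geq1$, minimality gives $L_j/L_{k-1}<2\hat\tau_{k-1}\leq2\sigma_k$. So in all cases
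\begin{equation}\label{eq:range}
2\hat\tau_k\leq L_j/L_k\leq S_k.
\end{equation}
At these scales the cutoffs in $B_k$ and $B_k^\nu$ equal $1$. Since $H_j^-=H_{j-1}\gamma_{j-1,j}$ and $H_{i-1}\gamma_{i-1,j}=H_ic_i^{-1}\gamma_{i,j}$, telescoping gives
\begin{equation}\label{eq:telescope}
b[\alpha_\mu](G_j)-b[\alpha_\nu](H_j^-)=(B_k-B_k^\nu)(\gamma_{k,j})-\sum_{k<i<j}\Delta_{i,j},
\end{equation}
where $\Delta_{i,j}=b[\alpha_\nu](H_i\gamma_{i,j})-b[\alpha_\nu](H_ic_i^{-1}\gamma_{i,j})$. We sum the squares over all pairs $k<j$ that satisfy $k\leq T$ and \eqref{eq:range}. By \eqref{eq:green}, applied conditionally on $\F_k$, the first term in \eqref{eq:telescope} contributes
\[
\lesssim\sum_k\E\big[\|B_k-B_k^\nu\|^2\,\one\{k\leq T\}\big]\lesssim_K\mathcal D^2.
\]

The term $\Delta_{i,j}$ vanishes unless $i\leq T$. In that case $\Delta_{i,j}=F(\gamma_{i,j})-F(c_i^{-1}\gamma_{i,j})$ with $F=b[\beta_i^\nu]$, because $c_i^{-1}([-2,2])\subset[-3,3]$ for large $K$. By \eqref{eq:range}, the scale of $\gamma_{i,j}$ is at least $2s_0$, where $s_0=\hat\tau_kL_k/L_i$. Along the segment from $\gamma_{i,j}$ to $c_i^{-1}\gamma_{i,j}$, the position and the logarithm of the scale change by $O(\delta_i)$. Hence \eqref{eq:green} gives, for fixed $k<i$ and on $\{i\leq T\}$,
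\begin{align*}
\E\Big[\sum_{j>i}|\Delta_{i,j}|^2\,\one\{L_j/L_i\geq2s_0\}\Bigm|\F_i\Big]
&\lesssim\delta_i^2\int_{s_0}^2\big(\|\partial_uF(\cdot,s)\|_2^2+\|s\,\partial_sF(\cdot,s)\|_2^2\big)\frac{\mathrm ds}s\\
&\lesssim\delta_i^2\,q_i^\nu(s_0)^2\leq4K^2(2\eps)^{i-k}\delta_i^2.
\end{align*}
Here we used Lemma~\ref{lem:LP}, with $s\,\partial_sF=-(ub')[\beta_i^\nu]$, and then \eqref{eq:nested} for $\nu$. By Cauchy--Schwarz, $|\sum_i\Delta_{i,j}|^2\leq\sum_i2^{i-k}|\Delta_{i,j}|^2$. So the sum in \eqref{eq:telescope} contributes $\lesssim_K\sum_{k<i}(4\eps)^{i-k}\E\delta_i^2\lesssim_K\mathcal D^2$.

\emph{Terms for which $k$ does not exist.} We have $L_j/L_{j-1}\geq\eps\geq2K^{-2}$. So this case requires $j\geq T+2$ and $L_j/L_T<2\hat\tau_T$. The term to be estimated is then $(b[\beta_T]-b[\beta_T^\nu])(\gamma_{T,j})$. On the event $\{T=i\}\in\F_{i+1}$, apply \eqref{eq:green} conditionally on $\F_{i+1}$ and change variables by $\gamma_{i+1}$. By Lemma~\ref{lem:LP} and \eqref{eq:qtau} these terms contribute
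\[
\lesssim\E\int_0^{2\hat\tau_T}s^2\big(q_T(s)^2+q_T^\nu(s)^2\big)\frac{\mathrm ds}s\lesssim K^2\,\E\hat\tau_T^2.
\]
Lemma~\ref{lem:errors} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $D_j=\bar X(G_j)-\bar Y(H_j)$. The laws of $Z_\infty$ and $Z_\infty'$ have no atoms, since $c_k=\id$ for $k>n$. So $D_j\to X(Z_\infty)-Y(Z_\infty')$ almost surely. Also $\E D_0^2\leq\mathcal D^2$, and
\[
D_j-D_{j-1}=\big[\bar X(G_j)-\bar Y(H_j^-)-D_{j-1}\big]-\big[\bar Y(H_j)-\bar Y(H_j^-)\big].
\]
By \eqref{eq:harmonic} the first brackets are martingale differences. The log-concave density $\Pi$ satisfies a Poincar\'e inequality. With the gradient formula in \eqref{eq:harmonic} and Lemma~\ref{lem:increments}, it shows that their variances sum to $\lesssim_K\mathcal D^2+4^{-n}$.

By \eqref{eq:harmonic} and \eqref{eq:c}, the second bracket is $O(\delta_ja_j)$, where $a_j=\beta_j^\nu(\R)\one\{j\leq T\}\leq1$. For large $K$ we have $|\xi_{j+1}^\nu-\xi_{j+1}|\leq\eps$ when $j+1\leq T$. Hence
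\[
a_{j+1}\leq\beta_j^\nu\big([\xi_{j+1}-9\eps,\xi_{j+1}+9\eps]\big)\one\{j\leq T\},\qquad\E[a_{j+1}\mid\F_j]\leq18\eps\,a_j\leq a_j/4.
\]
It follows that $\E[a_j^2\mid\F_i]\leq4^{i-j}$ for $i\leq j$, and so
\[
\E\Big(\sum_j\delta_ja_j\Big)^2\leq2\sum_{i\leq j}\E[\delta_i\delta_ja_j]\leq2\sum_{i\leq j}2^{i-j}\big(\E\delta_i^2\;\E\delta_j^2\big)^{1/2}\lesssim_K\mathcal D^2.
\]
We have shown that $\E|X(Z_\infty)-Y(Z_\infty')|^2\lesssim_K\mathcal D^2+4^{-n}$. With Lemmas~\ref{lem:errors} and~\ref{lem:hellinger},
\[
\HK(X_\sharp\mathsf P,Y_\sharp\mathsf P)\leq\W_2(X_\sharp\mathsf P,Y_\sharp\mathsf P')+\He(\mathsf P',\mathsf P)\lesssim_K\mathcal D+2^{-n}.
\]
The left side does not depend on $n$, so we may let $n\to\infty$. Apart from atoms at $0$ and $1$, the measures $X_\sharp\mathsf P$ and $Y_\sharp\mathsf P$ equal $\mu/5$ and $\nu/5$. Apply \eqref{eq:cutoff} with a function $\chi_0$ that equals $1$ on $I$ and vanishes at $0$ and $1$. By \eqref{eq:scaling} this gives $\HK(\mu,\nu)\lesssim_K\mathcal D$.
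\end{proof}

Fixing one sufficiently large $K$ completes the proofs of Proposition~\ref{prop:core} and Theorem~\ref{thm:main}.

\section{Consequences and examples}\label{sec:consequences}
\subsection{Sliced distances and kernels}
For a unit vector $e\in\R^d$ let $\mu^e$ be the image of $\mu\in\measp(\R^d)$ under $x\mapsto\langle x,e\rangle$. In analogy with \cite{Bonet}, define the sliced distance by
\[
\HK_\kappa^{\mathrm{sl}}(\mu,\nu)^2=\int_{\mathbb S^{d-1}}\HK_\kappa(\mu^e,\nu^e)^2\diff e.
\]

\begin{corollary}\label{cor:sliced}
The space $(\measp(\R^d),\HK^{\mathrm{sl}}_\kappa)$ embeds into a Hilbert space with distortion at most $C^2$, for all $d$ and $\kappa$, where $C$ is the constant of Theorem~\ref{thm:main}. There is a positive definite kernel $\mathsf k$ on $\measp(\R^d)$ with
\[
\exp\big(-C^2\,\HK_\kappa^{\mathrm{sl}}(\mu,\nu)^2\big)\leq\mathsf k(\mu,\nu)\leq\exp\big(-C^{-2}\,\HK_\kappa^{\mathrm{sl}}(\mu,\nu)^2\big).
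\]
Any $n\geq2$ points of this space embed into a Euclidean space of dimension $O(\log n)$ with distortion at most $2C^2$.
\end{corollary}

\begin{proof}
Take $\Phi(\mu)=(\Phi_\kappa(\mu^e))_{e\in\mathbb S^{d-1}}$ and $\mathsf k(\mu,\nu)=\exp(-\|\Phi(\mu)-\Phi(\nu)\|^2)$. The last statement follows from the Johnson--Lindenstrauss lemma \cite{JL}.
\end{proof}

\begin{remark}[Quadratic cost with Kullback--Leibler penalties]
This common model of unbalanced transport gives the Gaussian Hellinger--Kantorovich distance. It is obtained from \eqref{eq:HK} by replacing $\Cos(x)$ with $e^{-|x|^2/2}$ \cite[Section 7.8]{LMS}. The integrand remains comparable to \eqref{eq:cost}, so Theorem~\ref{thm:main} and Corollary~\ref{cor:sliced} hold for it as well.
\end{remark}

\subsection{The tangent space linearization}
For $\W_2$ on the line, the logarithmic map at an absolutely continuous reference measure is an isometry. For $\HK$ it is not even Lipschitz.

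\begin{proposition}
Let $\mu_0\neq0$ be an absolutely continuous finite measure on a compact interval, and let $\HK_{\mathrm{lin}}(\mu_0;\cdot,\cdot)$ be the linearized distance of \cite{CCST}. Then $\HK_{\mathrm{lin}}/\HK$ is unbounded on pairs of measures with two atoms.
\end{proposition}

\begin{proof}
Let $\bar x$ be an interior Lebesgue point at which the density of $\mu_0$ is positive, and let $y_\pm=\bar x\pm a$ with $a>0$ small and fixed. For small $t\geq0$ put $R(y_-)=1$, $R(y_+)=1+t$ and $\phi(x)=\max_\pm R(y_\pm)\Cos(x-y_\pm)$. Let $y(x)$ be a maximizer, and set $\nu_t=y_\sharp(\phi^2R(y)^2\mu_0)$. For $x_1\in\{y_-,y_+\}$,
\[
2a_0a_1\Cos(x_0-x_1)\leq a_0^2\,\phi(x_0)^2+a_1^2/R(x_1)^2,
\]
with equality for $x_1=y(x_0)$, $a_0=1$ and $a_1=\phi(x_0)R(x_1)$. The integral of the right side depends only on the two measures, so this choice is optimal in \eqref{eq:HK}. By \cite[Section 4.1]{CCST}, the velocity component of the logarithm of $\nu_t$ is $\phi(x)R(y(x))\sin(y(x)-x)$.

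The point at which $y$ switches from $y_-$ to $y_+$ moves by an amount of order $t$. So on a set whose $\mu_0$-measure is of order $t$, the velocities for $\nu_0$ and $\nu_t$ differ by a fixed amount. Thus $\HK_{\mathrm{lin}}(\mu_0;\nu_0,\nu_t)\geq c\sqrt t$ for some $c>0$. The two masses of $\nu_t$ are positive and change by $O(t)$, so $\HK(\nu_0,\nu_t)\leq\He(\nu_0,\nu_t)=O(t)$.
\end{proof}

\subsection{Higher dimensions}
The next statement transfers the known obstruction for $\W_2$ to $\HK$. We include a short argument that covers $d=2$. The device of passing mass along a chain of atoms is taken from \cite{ANN}.

\begin{proposition}
For $d\geq2$ the space $(\measp(\R^d),\HK_\kappa)$ has no bi-Lipschitz embedding into a Hilbert space.
\end{proposition}

\begin{proof}
It suffices to treat $d=2$. If an embedding exists for one $\kappa$, then by scaling one exists for every $\kappa$ with the same distortion. For measures of equal mass, $\HK_\kappa\to\W_2$ as $\kappa\to\infty$ \cite[Theorem 7.24]{LMS}. So finite sets of finitely supported measures of equal mass embed, with respect to $\W_2$, with uniformly bounded distortion.

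Let $\mathsf m$ be the counting measure on $\{0,\dots,n\}^2$, and let $\varsigma,\varsigma'$ be signed measures of total mass zero on this grid. For small $t>0$,
\[
\W_2(\mathsf m+t\varsigma,\mathsf m+t\varsigma')^2=t\,\|\varsigma-\varsigma'\|_{\mathrm{KR}},
\]
where $\|\cdot\|_{\mathrm{KR}}$ is the Kantorovich--Rubinstein norm for the $\ell^1$ distance. The inequality $\geq$ holds because $|x|^2\geq|x|_1$ on $\mathbb Z^2$. For $\leq$, route an optimal flow along the unit edges of the grid and let each edge move its own portion of mass.

By scaling and density, all finite subsets of the space of signed measures of mass zero on $[0,1]^2$, with the metric $\|\cdot\|_{\mathrm{KR}}^{1/2}$, embed with uniformly bounded distortion. Passing to an ultraproduct, so does the whole space. This is a uniform embedding of that normed space into a Hilbert space, which is impossible by Naor and Schechtman \cite[Section 3.2]{NS}.
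\end{proof}

\section{Conclusion and outlook}
The Hellinger--Kantorovich distance on $\R^d$ can be linearized with bounded distortion if and only if $d=1$, and its sliced version can be so linearized in every dimension. On the line, allowing mass to be created and destroyed therefore costs only a constant factor in Euclidean distortion, uniformly in the length scale.

The construction is explicit, but we have not tracked the constant, and the proof gives a very large one. We do not propose it as a numerical method. It remains open to determine the optimal distortion, and to find an embedding of bounded distortion that can be evaluated as quickly as the quantile transform. For generating new samples one would also like such an embedding to have a convex range.

\end{document}
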